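\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Independence of nodal domains]{Independence of nodal domains for generalized Whittle--Mat\'ern random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We cut a generalized Whittle--Mat\'ern field on $\R^n$, $n\ge2$, along one of its level sets and ask whether the pieces are independent. Let the spectral density be proportional to $(|\omega|^{2\alpha}+\lambda^2)^{-\gamma}$, with $\lambda>0$, $0<\alpha\le1$ and $\nu=\alpha\gamma-n/2>0$. We prove that the pieces are conditionally independent given the excursion set if and only if $\alpha=1$, $\gamma$ is an integer and $\nu<2$. In that case the law of each piece depends only on its own domain and sign. This gives an excursion decomposition for Whittle's field in the plane and for the exponential covariance in three dimensions. For an integer $1\le k<\nu$, we also prove that the excursion set determines the derivatives of order $k$ on the level set if and only if $k\le(n+1)/2$.
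\end{abstract}

\maketitle

\section{Introduction}

Geological facies, porous media and other two-phase materials are often modeled by thresholding a Gaussian random field \cite{Lan}. A common choice is the Whittle--Mat\'ern (WM) field \cite{Wh}. The level set divides space into connected regions, called nodal domains. Once these regions have been mapped, one would like to know whether measurements in one of them say anything more about the others.

For a diffusion on the line they do not. Given the zero set and the signs, the excursions are independent, and the law of each depends only on its own interval and sign \cite{IM}. Related decompositions are known for the Gaussian free field in the plane \cite{SS,ALS} and on metric graphs \cite{Lu}. The energies of these fields involve only first derivatives. A continuous Markov WM field in dimension $n\ge2$ has an energy of order $m\ge2$. To separate the two sides of a smooth surface, one must then specify $m-1$ normal derivatives as well as the boundary values \cite{Pi}. Accordingly, the strong Markov property of Evstigneev and Rozanov \cite{Ro} conditions on the field in an infinitesimal neighborhood of the random boundary.

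Conditional independence given the boundary values alone is called the sharp Markov property. Dalang and Walsh \cite{DW} showed that the Brownian sheet has it across sufficiently irregular curves, and Pitt and Robeva \cite{PR} obtained results of this kind for Whittle's field. In these works the curve is fixed, or is independent of the field. Lim and Teo \cite{LT} introduced the generalized Whittle--Mat\'ern (GWM) field, which has two fractional orders $\alpha$ and $\gamma$. They proposed it as a model for the morphology of materials, and asked whether the arguments of Pitt and Robeva extend to it.

In this paper we settle the sharp Markov problem for the boundaries that the GWM field itself creates, in every dimension $n\ge2$. The nodal domains are conditionally independent exactly when $\alpha=1$, $\gamma$ is an integer and the smoothness $\nu$ is less than $2$. The law of each excursion then depends only on its own domain and sign, as for a diffusion. The reason is that the fine geometry of a level set records normal derivatives of the field, but only up to order $(n+1)/2$. No regularity of the level set is assumed, and the result includes the non-differentiable fields with $\nu=1/2$ and $\nu=1$. For the recovery of an analytic Gaussian function from its zeros, see Ghosh and Peres \cite{GP}.

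We borrow three ideas. That an irregular zero set forces derivatives of a Sobolev function to vanish comes from \cite{PR}. That conditioning on a convex partition preserves log-concavity underlies the localization method \cite{GM}. Comparing two Gibbs measures through Langevin equations with the same noise is the method of Funaki and Spohn \cite{FS}.

Section 2 describes the model and states the results. Section 3 studies the conditional laws, and Section 4 the roughness of the level set. In Section 5 we find which derivatives are determined, and in Section 6 we prove the independence theorem. A deterministic lemma is derived in the appendix.

\section{The Model and Its Nodal Domains}

Throughout, $n\ge2$ and $Y$ is a centered stationary Gaussian field on $\R^n$ with spectral density $(2\pi)^{-n}/\Psi(\omega)$. We assume that $\Psi$ is continuous and radial, and that
\begin{equation}\label{psi}
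C^{-1}(1+|\omega|^2)^s\le\Psi(\omega)\le C(1+|\omega|^2)^s,\qquad \nu:=s-\frac n2>0 .
\end{equation}
The GWM field has $\Psi=(|\omega|^{2\alpha}+\lambda^2)^\gamma$ with $\lambda>0$, $0<\alpha\le1$ and $s=\alpha\gamma$. This function is a polynomial exactly when $\alpha=1$ and $\gamma\in\mathbb N$.

The Cameron--Martin space of $Y$ is $H=H^s(\R^n)$, with inner product
\[
\langle u,v\rangle=(2\pi)^{-n}\int\hat u\,\overline{\hat v}\,\Psi\,d\omega
\]
and norm $\|\cdot\|$. A functional $G(u)=\sum c_iu(z_i)$ has dual norm $\|G\|^2=\Var G(Y)$. If $\Psi$ is a polynomial, then $s=m\ge2$ is an integer and
\begin{equation}\label{local}
\langle u,v\rangle=\sum_{|a|\le m}c_a\int\partial^au\,\partial^av,\qquad c_a>0\ \text{ for }|a|=m .
\end{equation}

Fix a level $\ell\in\R$. We regard $X=Y-\ell$ as the coordinate function on $C(\R^n)$, with law $\PP$. We use the following standard facts; see \cite{Bo} for the Gaussian theory.

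\begin{itemize}
\item[(F1)] For $\beta<\nu$, the space $H$ embeds in $C^\beta$, and the $C^\beta$ norm of $X$ on a ball has all exponential moments. The field is ergodic under $\mathbb Z^n$.
\item[(F2)] For $r\le1$, the conditional variance of $X(t)$ given values at distance at least $r$ from $t$ is at least $cr^{2\nu}$. Indeed, a bump of height one and radius $r$ has norm $O(r^{-\nu})$.
\item[(F3)] For a fixed compact set $K$, almost surely $\max_KX\ne0$ and $\min_KX\ne0$. To see this, condition on all Gaussian coordinates except the one along a function in $H$ that equals one on $K$.
\end{itemize}

Put $\Gamma=\{X=0\}$ and $D_\pm=\{\pm X>0\}$. The \emph{nodal domains} are the components of $\R^n\setminus\Gamma$. By (F3), almost surely every point of $\Gamma$ is a limit of points of both signs. Hence $\Gamma$ and $D_\pm$ are determined by
\[
\mathcal G=\sigma\big(1_{\{X(t)>0\}}:t\in\mathbb Q^n\big).
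\]
Let $\mu$ be the conditional law of $X$ given $\mathcal G$, that is, given the excursion set $D_+$. Almost surely, $\mu$ is carried by functions with the observed $\Gamma$, $D_+$ and $D_-$. Conditioning on a single domain $D$ means conditioning on the events $\{K\subset D\}$ with $K$ compact.

\begin{theorem}\label{T1}
Let $n\ge2$, assume \eqref{psi}, and fix any level $\ell$. The following are equivalent.
\begin{itemize}
\item[(a)] $\Psi$ is a polynomial and $\nu<2$.
\item[(b)] For every $t_0\in\R^n$, if $D$ is the nodal domain containing $t_0$, then $X1_D$ and $X1_{D^c}$ are conditionally independent given $D$ and the sign of $X(t_0)$.
\item[(c)] Almost surely, the restrictions of $X$ to the nodal domains are mutually independent under $\mu$, and the law of each is a function of that domain and its sign only.
\item[(d)] With positive probability, $X1_{D_+}$ and $X1_{D_-}$ are independent under $\mu$.
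\end{itemize}
For the GWM field, (a) means that $\alpha=1$, $\gamma\in\mathbb N$ and $\gamma<n/2+2$.
\end{theorem}

\begin{theorem}\label{T2}
Under the same assumptions, let $k$ be an integer with $1\le k<\nu$.
\begin{itemize}
\item[(i)] If $k\le(n+1)/2$, then almost surely $\Var_\mu\partial^aX(z)=0$ for all $z\in\Gamma$ and $|a|\le k$.
\item[(ii)] If $k>(n+1)/2$, then almost surely $\Var_\mu\partial_e^kX(z)>0$ for all $z\in\Gamma$ and all unit vectors $e$ with $\partial_eX(z)\ne0$.
\end{itemize}
\end{theorem}

We shall see that the points with $\nabla X(z)\neq0$ are dense in $\Gamma$, so (ii) is not vacuous.

\section{Properties of the Conditional Laws}

\subsection{Admissible laws}
Call a law on $C(\R^n)$ \emph{elementary} if it is $\PP$ conditioned on the signs of $X$ at finitely many points. Write $\pi_j\Rightarrow\pi$ if $\pi_j\to\pi$ weakly and $\sup_j\E_{\pi_j}e^{c|X(t)|}<\infty$ for all $c$ and $t$. The \emph{admissible} laws form the smallest class that contains the elementary laws and is closed under this convergence.

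For $\sigma$-fields, write $\mathcal F_j\to\mathcal F$ if $\E[F|\mathcal F_j]\to\E[F|\mathcal F]$ in $L^1$ for every $F\in L^1$. In that case $\PP(\cdot|\mathcal F_j)\Rightarrow\PP(\cdot|\mathcal F)$ almost surely along a subsequence. This follows by a diagonal argument, applied to a countable convergence-determining family and to the functions $\exp(l\sup_{|t|\le l}|X(t)|)$, $l\in\mathbb N$. In particular, by martingale convergence, \emph{$\mu$ is almost surely admissible}.

The corresponding statement for a single domain needs more care. A discrete approximation of the domain reveals values just outside it, and we must show that this extra information disappears in the limit.

\begin{proposition}\label{adm}
If $\Psi$ is a polynomial, the conditional law of $X$ given the nodal domain containing $t_0$ and the sign of $X(t_0)$ is almost surely admissible.
\end{proposition}

\begin{proof}
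We use the following criterion. If $S_N\to S$ almost surely in a compact metric space, then $\sigma(S_N)\to\sigma(S)$ is equivalent to
\begin{itemize}
\item[$(*)$] for all measurable $g_N$ with $|g_N|\le1$, every weak-$*$ limit point of $g_N(S_N)$ in $L^\infty$ is $\sigma(S)$-measurable.
\end{itemize}
Indeed, if $F$ is $\sigma(S)$-measurable, then $\E[F|S_N]\to F$, by approximation with continuous functions of $S$. By duality, $(*)$ says that $\E[F|S_N]\to0$ in $L^1$ whenever $\E[F|S]=0$.

\emph{Step 1: one segment.} Parametrize a line by arclength $y$. Let $\tau$ be the first $y\ge0$ with $X(y)\le0$. Let $\tau^N$ be the first such $y$ in $N^{-1}\mathbb Z$, where $N$ runs through powers of two. By (F3), $\tau^N\downarrow\tau$ almost surely. For dyadic $b>0$ put $T=\tau\wedge b$ and $T^N=\tau^N\wedge b$. We claim that $\sigma(T^N)\to\sigma(T)$.

Let $\theta_y$ be the shift along the line, and let $q_i=\PP(\tau^N=i/N)$. We have
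\[
\{\tau^N=(i+k)/N\}\subset\{\tau^N\circ\theta_{k/N}=i/N\}.
\]
By stationarity $q_i$ is non-increasing, so $q_i\le1/i$. For bounded continuous $F$, put $q_i^F=\E[F;\tau^N=i/N]$. The same inclusion gives
\[
|q^F_{i+k}-q^F_i|\le\E\big[|F-F\circ\theta_{k/N}|;\tau^N=(i+k)/N\big]+\|F\|_\infty(q_i-q_{i+k}).
\]
Hence, for $\delta>0$,
\[
\sum_{i\ge\delta N}|q^F_{i+k}-q^F_i|\le\E|F-F\circ\theta_{k/N}|+\|F\|_\infty\frac{k}{\delta N}.
\]
By the Kolmogorov--Riesz theorem, the functions $y\mapsto Nq^F_{\lceil Ny\rceil}$ are precompact in $L^1_{\rm loc}(0,\infty)$. Since $\tau^N\to\tau$, they converge to a density of the measure $\E[F;\tau\in dy]$ on $(0,\infty)$.

Moreover, $\{\tau^N=0\}=\{\tau=0\}$, the events $\{\tau^N\ge b\}$ decrease to $\{\tau\ge b\}$, and $\PP(0<\tau^N\le\delta)\le\PP(0<\tau\le\delta)$. Therefore $\|\E[F|T^N]\|_1\to\|\E[F|T]\|_1$. By density this holds for all $F\in L^1$. Taking $\E[F|T]=0$ proves the claim.

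\emph{Step 2: disjoint segments.} The joint law of the restrictions of $Y$ to finitely many disjoint compact sets is equivalent to the product of its marginals. To see this, let $K$ be one of the sets and $O$ a bounded open neighborhood of $K$ that misses the others. Write $Y=Y^0+g$, where $g=\E[Y\mid Y|_{O^c}]$ and $Y^0$ is independent of $Y|_{O^c}$.

Let $A=\Psi(-i\nabla)$ and $\phi\in C_c^\infty(O)$. The covariance of $\int YA\phi$ with $Y(t)$ is $\phi(t)$, so $\int gA\phi=0$. By elliptic regularity, $g$ is smooth in $O$. On $K$ it therefore agrees with an element of $C_c^\infty(O)$, which lies in the Cameron--Martin space of $Y^0$. So almost all conditional laws of $Y|_K$ are equivalent to the law of $Y^0|_K$, and hence to that of $Y|_K$. Induction gives the assertion.

Now form the vectors $(T_i^N)$ and $(T_i)$ of Step 1 for finitely many disjoint closed segments. Under the product law their $\sigma$-fields converge, as one checks on product functions $F$. Property $(*)$ passes to any absolutely continuous law. So it holds for these vectors under $\PP$.

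\emph{Step 3: exploring the domain.} By the symmetry $(Y,\ell)\mapsto(-Y,-\ell)$, it suffices to treat the component $D$ of $D_+$ containing $t_0$, with $D=\emptyset$ if $X(t_0)\le0$. Choose polygonal paths $\psi_1,\psi_2,\dots$ starting at $t_0$, with all their edges on distinct lines. Choose them uniformly dense, up to parametrization, among all paths starting at $t_0$.

Parametrize each path by arclength. Define $\tau_i$ and $\tau_i^N$ along $\psi_i$ as in Step 1, with value $\infty$ if there is no such point. Fix $p$ and put $S=(\tau_i)_{i\le p}$, $S_N=(\tau^N_i)_{i\le p}$. Then $S_N\to S$ almost surely, and the conditional laws given $S_N$ are elementary.

Almost surely $X$ is nonzero at all vertices and crossing points of the paths. Up to a null set, $\{X(t_0)>0\}$ is therefore covered by countably many events
\[
B=\{a_i<\tau_i<a_i'\text{ for }i\in J,\quad \tau_i=\infty\text{ for }i\notin J\}\in\sigma(S),
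\]
where $J\subset\{1,\dots,p\}$, the $a_i,a_i'$ are dyadic, and the sets $\psi_i[a_i,a_i']$ are disjoint straight segments. On $B$, for $i\in J$ and large $N$, we have $\tau_i=a_i+T_i$ and $\tau_i^N=a_i+T_i^N$. The other coordinates are infinite. By Step 2, every limit point in $(*)$ agrees on $B$ with a function of $S$. On $\{X(t_0)\le0\}$ we have $S_N=S=0$.

Thus $(*)$ holds, and the conditional law given $S$ is admissible. By martingale convergence, so is the conditional law given all the $\tau_i$.

Each $\tau_i$ is a function of $D$. Conversely, let $f,f'$ be positive at $t_0$, take both signs near each of their zeros, and have the same $\tau_i$. Call their domains $D_f$ and $D_{f'}$. If $D_f\not\subset D_{f'}$, then $D_f$ contains a zero of $f'$, and hence an open set where $f'<0$. Some $\psi_i$ reaches this set inside $D_f$, so that $\tau_i(f')<\tau_i(f)=\infty$. This is a contradiction. Conditioning on all the $\tau_i$ is therefore the same as conditioning on $D$.
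\end{proof}

\subsection{Covariances}

\begin{lemma}\label{cov}
If $\pi$ is admissible and $\xi\in L^2(\pi)$, then $u_\xi(t):=\Cov_\pi(\xi,X(t))$ belongs to $H$.
\end{lemma}

\begin{proof}
Conditioning a Gaussian vector on a convex set does not increase the variance of a linear functional \cite[Theorem 5.1]{BL}. So $\Var_\pi G(X)\le\|G\|^2$ for elementary $\pi$ and every finite combination $G$ of point evaluations. This inequality passes to limits, and so holds for admissible $\pi$. Hence $|G(u_\xi)|\le\|\xi\|_{L^2(\pi)}\|G\|$, and the Riesz representation theorem gives $u_\xi\in H$.
\end{proof}

\subsection{A local energy inequality}
For $G(u)=\sum c_iu(z_i)$, let $\pi^G$ be the probability law proportional to $e^{G(X)}\pi$. Let $\mathcal E_G$ be the set of nonnegative $\eta\in C_c^\infty(\R^n)$ that vanish at all the $z_i$.

\begin{proposition}\label{coupling}
Let $\Psi$ be a polynomial and $\pi$ admissible. There is a coupling of $X\sim\pi$ and $X'\sim\pi^G$ such that $Z=X'-X$ lies in $H$ and
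\begin{equation}\label{energy}
\E\|Z\|^2\le\|G\|^2,\qquad \E\langle Z,\eta Z\rangle\le0\quad\text{for all }\eta\in\mathcal E_G .
\end{equation}
\end{proposition}

\begin{proof}
By continuity it suffices to work with laws on $\R^{\mathcal T}$, where $\mathcal T$ is a countable dense set containing the $z_i$. Call such a law \emph{good} if the coupling exists.

\emph{Step 1: limits.} Suppose that $\pi_j\Rightarrow\pi$ on $\R^{\mathcal T}$. Suppose also that $\pi_j$ and $\pi_j^G$ have couplings with $\E\|Z_j\|^2\le\|G\|^2$ and $\limsup_j\E\langle Z_j,\eta Z_j\rangle\le0$ for each $\eta\in\mathcal E_G$. We show that $\pi$ is good.

The moment bounds give $\pi_j^G\Rightarrow\pi^G$. Along a subsequence the couplings converge to a coupling of $\pi$ and $\pi^G$, and
\begin{equation}\label{kernels}
\E Z_j(t)Z_j(t')\to\E Z(t)Z(t')\qquad(t,t'\in\mathcal T).
\end{equation}
The norm of $H$, set equal to $\infty$ outside $H|_{\mathcal T}$, is a supremum of finite combinations of evaluations. It is thus lower semicontinuous, so $Z\in H$ and $\E\|Z\|^2\le\|G\|^2$.

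Evaluations at points of $\mathcal T$ span a dense subspace of the dual of $H$. Hence every compact quadratic form $B$ on $H$ is a norm limit of finite combinations of the forms $u(t)u(t')$. By \eqref{kernels}, $\E B(Z_j)\to\E B(Z)$.

By \eqref{local} and Rellich's theorem, $\langle u,\eta u\rangle$ is the sum of a compact form and the bounded nonnegative form $\sum_{|a|=m}c_a\int\eta(\partial^au)^2$. The latter is a countable sum of squares of bounded linear functionals. Fatou's lemma now gives $\E\langle Z,\eta Z\rangle\le0$.

\emph{Step 2: elementary laws.} It remains to treat $\PP$ conditioned on $\varepsilon_iX(t_i)>0$, $i\le N$, where $\varepsilon_i=\pm1$. Take a smooth convex function $V$ with bounded second derivative, zero on $[0,\infty)$ and positive elsewhere. Put $V_i(y)=\kappa V(\varepsilon_i(y-\ell))$ with $\kappa>0$.

For $\epsilon>0$, the norm
\[
\|u\|_\epsilon^2=\|u\|^2+\epsilon\int|t|^2u(t)^2dt
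\]
defines a Hilbert space $H_\epsilon$ that is compactly embedded in $L^2$. It has a basis that is orthogonal for both inner products. Let $\Pi$ be the projection on the span $E_M$ of the first $M$ basis functions. Point evaluations are bounded on $H_\epsilon$, so for each $t$,
\begin{equation}\label{proj}
|u(t)-\Pi u(t)|\le o(1)\|u\|_\epsilon\quad\text{as }M\to\infty,\text{ uniformly in }u .
\end{equation}

Give $E_M$ the $L^2$ inner product, and put $\Phi(u)=\frac12\|u\|_\epsilon^2+\sum_iV_i(u(t_i))$. Run the Langevin diffusions with drifts $-\nabla\Phi$ and $-\nabla(\Phi-G)$, driven by the same noise $\sqrt2\,dB$. Their invariant laws are proportional to $e^{-\Phi}$ and $e^{G-\Phi}$. Starting from these laws and averaging in time gives, by the Krylov--Bogoliubov argument, a stationary coupling $(f,f')$.

The difference $Z=f'-f$ is differentiable in time, and $\E\int\eta Z^2$ is constant. Differentiating gives
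\begin{equation}\label{stat}
\E\langle Z,\eta Z\rangle_\epsilon+\sum_i\E\big[\big(V_i'(f'(t_i))-V_i'(f(t_i))\big)\,\Pi(\eta Z)(t_i)\big]=\E\,G(\Pi(\eta Z)),
\end{equation}
both for $\eta\in\mathcal E_G$ and for $\eta=1$.

For $\eta=1$ the sum is nonnegative by convexity, which gives $\E\|Z\|_\epsilon^2\le\|G\|^2$. For $\eta\in\mathcal E_G$, this bound and \eqref{proj} allow us to remove $\Pi$ from \eqref{stat} with an error $o(1)$. The sum is then nonnegative and the right side is zero. Hence
\[
\E\langle Z,\eta Z\rangle\le\E\langle Z,\eta Z\rangle_\epsilon\le o(1)\qquad(M\to\infty).
\]

Under the Gaussian law proportional to $e^{-\|u\|^2_\epsilon/2}$ on $E_M$, a finite combination $L$ of evaluations has variance $\sup\{L(u)^2:u\in E_M,\ \|u\|_\epsilon\le1\}$. This increases to $\|L\|^2$ as $M\to\infty$ and then $\epsilon\to0$. So, on letting $M\to\infty$, $\epsilon\to0$ and $\kappa\to\infty$ in that order, the law of $f-\ell$ converges to the elementary law. The exponential moments stay bounded at each stage. Three applications of Step 1 finish the proof.
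\end{proof}

\section{Roughness of the Level Set}

An \emph{endpoint} on a line $L$ is an endpoint of a component of $L\setminus\Gamma$. If $v\in H^{b+1/2}(\R^n)$ with $b>1$, then $v$ has a $C^1$ representative on almost every line parallel to a coordinate axis. We always use this representative.

\begin{proposition}\label{rough}
Let $b>1$ and $b\ge\nu$. Almost surely the following holds for all $v\in H^{b+1/2}(\R^n)$ and all $i$. On almost every line parallel to $e_i$, we have $\partial_iv(z)=0$ at each endpoint $z$ where $v(z)=0$.
\end{proposition}

Write $t=(x,y)\in\R^{n-1}\times\R$, and put
\[
\Delta_r^Mh(x)=\sum_{l=0}^M(-1)^l\binom Ml h(x+lre_1).
\]
We need the following deterministic fact, which is proved in the appendix.

\begin{lemma}\label{det}
For each $b>1$ there is an integer $M$ with the following property. Let $v\in H^{b+1/2}(\R^n)$. Let $h$ be a measurable function with $v(x,h(x))=0\ne\partial_nv(x,h(x))$ on a set $E$ of positive measure. Then $E$ has a bounded subset $E'$ of positive measure, on which $h$ is bounded, such that for every $\epsilon>0$,
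\[
\big|\{x:\ x+lre_1\in E'\text{ for }0\le l\le M,\ \ |\Delta^M_rh(x)|\le\epsilon r^b\}\big|\to|E'|
\]
as $r=2^{-j}\to0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{rough}]
By symmetry take $i=n$. Every endpoint is the first zero above or below some rational height. It therefore suffices to fix $q\in\mathbb Q$ and consider
\[
h(x)=\inf\{y\ge q:X(x,y)=0\}.
\]
Put $\beta=\nu/b$, so that $\beta\le1$ and $\beta<\nu$. Let $\Omega_L$ be the event that $X$ has $\beta$-H\"older constant at most $L$ on $\{|x|\le R,\ |y|\le R+1\}$. For $r,\epsilon\le1$, let $A_{r,\epsilon}$ be the set of $x$ such that $|x|\le R$, $|h(x)|\le R$, all the $h(x+lre_1)$ with $l\le M$ are finite, and $|\Delta_r^Mh(x)|\le\epsilon r^b$.

Condition on $X$ along the vertical lines through $x+lre_1$, $1\le l\le M$. This fixes the number
\[
y^*=-\sum_{l=1}^M(-1)^l\binom Ml h(x+lre_1)
\]
whenever it is defined. On $\Omega_L$, if $x\in A_{r,\epsilon}$, then $|h(x)-y^*|\le\epsilon r^b$, and so $|X(x,y^*)|\le L\epsilon^\beta r^\nu$. By (F2), $X(x,y^*)$ is conditionally Gaussian with variance at least $cr^{2\nu}$. Thus $\PP(x\in A_{r,\epsilon},\,\Omega_L)\le CL\epsilon^\beta$.

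By the theorems of Fubini and Fatou,
\[
\E\big[\liminf_j|A_{2^{-j},\epsilon}|\,;\,\Omega_L\big]\le C_RL\epsilon^\beta .
\]
Let $\epsilon\to0$ and then $L\to\infty$. Almost surely, for every integer $R$, we obtain $\inf_\epsilon\liminf_j|A_{2^{-j},\epsilon}|=0$. This event does not depend on $v$, and on it the conclusion of Lemma \ref{det} is impossible.
\end{proof}

\begin{lemma}\label{split}
Let $\Psi$ be a polynomial and $\nu<2$. Almost surely the following holds for every nodal domain $D$. There are nonnegative $\eta_r\in C_c^\infty(\R^n)$, $0<r\le1$, vanishing at distance greater than $r$ from $D$, such that every $u\in H$ with $u|_{\partial D}=0$ satisfies
\[
u1_D\in H,\qquad\|\eta_ru\|\le C\|u\|,\qquad\lim_{r\to0}\langle u,\eta_ru\rangle=\|u1_D\|^2 .
\]
\end{lemma}

\begin{proof}
Since $2\nu$ is an integer, $\nu\le3/2$. Apply Proposition \ref{rough} with $b=3/2$ to the functions $u,\partial_iu,\dots,\partial_i^{m-2}u\in H^2$ in turn. On almost every line $L$ parallel to $e_i$, the derivatives $\partial_i^ju$ with $j\le m-1$ vanish at the endpoints of all components of $D\cap L$. So $u1_D\in H^m(L)$, with $m$-th derivative $1_D\partial_i^mu$. This holds for each $i$, and pure derivatives control the $H^m(\R^n)$ norm. Hence $u1_D\in H$.

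All derivatives of a Sobolev function vanish almost everywhere on its zero set. By \eqref{local}, $u1_D$ and $u1_{D^c}$ are therefore orthogonal.

Let $\rho_r\ge0$ be a standard mollifier supported in the ball of radius $r$. Let $\vartheta$ be a smooth nondecreasing function, equal to $0$ below $1/3$ and to $1$ above $2/3$. Put $\tilde\eta_r=\vartheta(1_D*\rho_r)$, so that $|\nabla^j\tilde\eta_r|\le Cr^{-j}$.

Tile $\R^n$ with cubes $Q$ of side $r$. If $\tilde\eta_r$ is not constant on $Q$, then both $D$ and $D^c$ fill a fixed proportion of $3Q$. Each of the functions $g=u1_D$ and $g=u1_{D^c}$ then vanishes on a fixed proportion of $3Q$. The iterated Poincar\'e inequality gives
\[
\|\nabla^jg\|_{L^2(3Q)}\le Cr^{m-j}\|\nabla^mg\|_{L^2(3Q)}\qquad(j\le m).
\]
By the Leibniz rule and summation over cubes, $\|\tilde\eta_ru\|\le C\|u\|$.

Set $\eta_r(t)=\tilde\eta_r(t)\zeta(rt)$, where $\zeta\in C_c^\infty$ is nonnegative and equals one near the origin. The same bound holds for $\eta_r$, and $\eta_r\to1_D$ boundedly almost everywhere. Thus $\eta_ru\to u1_D$ weakly in $H$. Orthogonality gives the stated limit.
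\end{proof}

\section{Derivatives on the Level Set}

In this section $\nu>1$. Call $z\in\Gamma$ \emph{regular} if $\nabla X(z)\ne0$. Bulinskaya's lemma \cite[Chapter 1]{AW} says that a $C^1$ process on an interval with uniformly bounded one-point densities almost surely has no degenerate zero. Apply it to all segments joining rational points. Both signs occur near every point of $\Gamma$, so regular points are dense in $\Gamma$. By ergodicity $\Gamma$ is nonempty.

\subsection{Derivatives that are determined}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Let $u\in H$ vanish on $\Gamma$. We show by induction that $\partial^au=0$ on $\Gamma$ for $|a|\le k$. Suppose that $v=\partial^au$ vanishes on $\Gamma$, where $|a|\le k-1$. Then $v\in C^1$, and $v\in H^{s-k+1}\subset H^{\nu+1/2}$ because $k\le(n+1)/2$.

Near a regular point, $\Gamma$ is a $C^1$ graph transversal to some $e_i$, and each point of this graph is an endpoint. Proposition \ref{rough} with $b=\nu$, together with continuity, gives $\partial_iv=0$ on the graph. The tangential derivatives of $v$ vanish as well. Hence $\nabla v=0$ at regular points, and by density on all of $\Gamma$.

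Now take $z\in\Gamma$ and $\xi=\partial^aX(z)$. The function $u_\xi$ of Lemma \ref{cov}, formed with $\mu$, lies in $H$ and vanishes on $\Gamma$. By (F1) we may differentiate under the expectation, and $\Var_\mu\xi=\partial^au_\xi(z)=0$.
\end{proof}

\subsection{Derivatives that remain random}
The perturbation $X^k$ preserves the zeros of $X$, but it does not lie in $H$. We smooth it away from $\Gamma$.

\begin{proposition}\label{free}
Let $\nu>1$ and let $k>(n+1)/2$ be an integer. Almost surely, for every open ball $B$ there are $\xi\in L^2(\mu)$ and $c>0$ such that
\begin{equation}\label{expansion}
\Cov_\mu(\xi,X(z+ye))=c\,(\partial_eX(z))^ky^k+o(y^k)\qquad(y\to0)
\end{equation}
for all $z\in\Gamma\cap B$ and all unit vectors $e$.
\end{proposition}

\begin{proof}
It suffices to treat countably many balls, so fix $B$. Take $\phi\in C_c^\infty$ equal to one on $B$. Since $k>(n+1)/2$, we can choose a non-integer $\beta\in(1,\nu)$ with $\beta+k-\frac12>s$.

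Let $\Lambda$ be the $C^\beta$ norm of $X$ on a ball containing the unit neighborhood of $\operatorname{supp}\phi$. For $L\in\mathbb N$ put $\Theta=\chi(\Lambda/L)$. Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$. All pointwise estimates below are made on $\operatorname{supp}\phi$ and on the event $\{\Lambda\le2L\}$. Their constants are deterministic and independent of $j$.

\emph{Step 1: the perturbation.} Let $\varrho$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. Put $\varrho_j=2^{jn}\varrho(2^j\cdot)$ and $X_j=X*\varrho_j$. Then
\begin{equation}\label{moll}
\begin{gathered}
|X-X_j|\le C2^{-j\beta},\qquad|\partial^a(X_{j+1}-X_j)|\le C_a2^{j(|a|-\beta)},\\
|\partial^aX_j|\le C_a2^{j(|a|-1)}\quad(|a|\ge1).
\end{gathered}
\end{equation}
Choose $J$ so that $|X-X_j|\le2^{-j-2}$ for $j\ge J$. Define
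\[
w_j=\phi\,(X_{j+1}^k-X_j^k)\,\chi(2^jX_j),\qquad U=\Theta\Big(\phi X_J^k+\sum_{j\ge J}w_j\Big).
\]
By telescoping,
\[
\Theta\phi X^k-U=\Theta\phi\sum_{j\ge J}(X_{j+1}^k-X_j^k)\big(1-\chi(2^jX_j)\big).
\]
In a nonzero term $|X_j|\ge2^{-j}$, so $|X|\ge2^{-j-1}$ and $|X_j|,|X_{j+1}|\le2|X|$. Summing over these $j$ gives
\begin{equation}\label{U}
|U-\Theta\phi X^k|\le C\Theta|X|^{k+\beta-1},\qquad\text{and hence}\qquad|U|\le C|X| .
\end{equation}

\emph{Step 2: its divergence.} Let $\nabla_H$ be the Malliavin derivative and $\delta$ its adjoint. The operator $\delta$ is closed, and for $F\in\mathbb D^{1,2}(H)$ one has \cite[Proposition 1.3.1]{Nu}
\begin{equation}\label{skor}
\E\,\delta(F)^2=\E\|F\|^2+\E\tr\big((\nabla_HF)^2\big).
\end{equation}
The variable $\Theta$ is Lipschitz along $H$. So $\nabla_H\Theta$ exists and is bounded \cite[Section 5.11]{Bo}, and by locality it vanishes almost surely on $\{\Theta=0\}$. The maps $w_j$ and $\phi X_J^k$ are smooth $H$-valued functions of the restriction of $X$ to a ball, in the uniform norm, with derivatives of polynomial growth. Hence $\Theta w_j$ and $\Theta\phi X_J^k$ belong to $\mathbb D^{1,2}(H)$.

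The operator $R_j=\nabla_Hw_j$ acts by $R_jg=p_j\,(g*\varrho_j)+p_j'\,(g*\varrho_{j+1})$, where
\begin{align*}
p_j&=\phi\,\big[-kX_j^{k-1}\chi(2^jX_j)+2^j(X_{j+1}^k-X_j^k)\chi'(2^jX_j)\big],\\
p_j'&=\phi\,kX_{j+1}^{k-1}\chi(2^jX_j).
\end{align*}
The functions $w_j,p_j,p_j'$ are supported in $S_j=\{t\in\operatorname{supp}\phi:|X_j(t)|\le2^{1-j}\}$. On $S_j$, each of $|X|$, $|X_j|$ and $|X_{j+1}|$ is at most $3\cdot2^{-j}$. Since $X(t)$ has a bounded density,
\begin{equation}\label{strip}
\E\big[|S_j|;\Lambda\le2L\big]\le C2^{-j}.
\end{equation}
By \eqref{moll} and the Leibniz rule,
\[
|\partial^ap_j|+|\partial^ap_j'|\le C_a2^{j(|a|-k+1)},\qquad
|\partial^aw_j|+|\partial^a(R_jw_j)|\le C_a2^{j(|a|-k+1-\beta)} .
\]
Interpolating between integer orders, we get
\begin{equation}\label{norms}
\|w_j\|^2+\|R_jw_j\|^2\le C2^{2j(s-k+1-\beta)}|S_j| .
\end{equation}
The operator $R_j$ has a smooth compactly supported kernel $K_j$. Its square therefore has the same trace on $H$ as on $L^2$, and
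\begin{equation}\label{trace}
|\tr R_j^2|\le\iint K_j^2\le C2^{jn}2^{-2j(k-1)}|S_j| .
\end{equation}
By \eqref{strip}, the expectations of \eqref{norms} and \eqref{trace} on $\{\Lambda\le2L\}$ are at most $C2^{2j(s-k+1/2-\beta)}$ and $C2^{j(n+1-2k)}$. Both exponents are negative.

For $F=\Theta w_j$, the trace in \eqref{skor} equals
\[
\Theta^2\tr R_j^2+2\Theta\langle\nabla_H\Theta,R_jw_j\rangle+\langle\nabla_H\Theta,w_j\rangle^2 .
\]
So $\Theta w_j$ and $\delta(\Theta w_j)$ decay geometrically in mean square. It follows that $U$ lies in the domain of $\delta$. Put $\xi=\delta(U)\in L^2(\PP)$.

\emph{Step 3: conditioning.} Let $I\subset\mathbb Q^n$ be finite. Put $F_\epsilon=\prod_{t\in I}\vartheta(X(t)/\epsilon)$, with $\vartheta$ as in the proof of Lemma \ref{split}. By \eqref{U},
\[
|\langle\nabla_HF_\epsilon,U\rangle|\le C\sum_{t\in I}1_{\{0<X(t)<\epsilon\}},
\]
which tends to zero boundedly. Apply the identity $\E[F\xi]=\E\langle\nabla_HF,U\rangle$ to $F=F_\epsilon$ and to $F=F_\epsilon X(t)$, and let $\epsilon\to0$. The events $\{X>0\text{ on }I\}$ form a $\pi$-system generating $\mathcal G$. Hence, almost surely, $\E_\mu\xi=0$ and $\E_\mu[\xi X(t)]=\E_\mu U(t)$ for all rational $t$.

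By \eqref{U} and continuity, for all $t\in B$,
\[
\big|\Cov_\mu(\xi,X(t))-\E_\mu[\Theta X(t)^k]\big|\le C\,\E_\mu\big[\Theta|X(t)|^{k+\beta-1}\big].
\]
By Theorem \ref{T2}(i), $\nabla X|_\Gamma$ is non-random under $\mu$. Put $t=z+ye$ and divide by $y^k$. Dominated convergence gives \eqref{expansion} with $c=\E_\mu\Theta$. Almost surely, $c>0$ for some $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Since $k<\nu$, the left side of \eqref{expansion} is of class $C^k$ and may be differentiated under the expectation. Its $k$-th derivative at $y=0$ is
\[
\Cov_\mu(\xi,\partial_e^kX(z))=k!\,c\,(\partial_eX(z))^k\ne0.\qedhere
\]
\end{proof}

\section{Markov Property at the Level Set}

We now prove Theorem \ref{T1}. Clearly (c) implies (d).

Suppose that (b) holds. Up to null sets, $D$ and its sign are $\mathcal G$-measurable, and together with $X1_{D^c}$ they determine $\mathcal G$. So the conditional law of $X1_D$ given $\mathcal G$ and $X1_{D^c}$ depends only on $D$ and its sign. Apply this to every rational $t_0$, and label each domain by its first point in a fixed enumeration of $\mathbb Q^n$. Under $\mu$, each piece is then independent of all the others taken together, and its law is a function of its domain and sign. This is (c).

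The remaining implications fall into three cases.

\medskip\noindent\textbf{Case I.} Let $\Psi$ be a polynomial and $\nu<2$. We prove (b).

Let $\pi$ be the conditional law given $D$ and its sign. Almost surely it is admissible, by Proposition \ref{adm}, and it is carried by functions that vanish on $\partial D$. Take $G(u)=\sum c_iu(z_i)$ with all $z_i\notin\overline D$, and use the coupling of Proposition \ref{coupling}. Both $X$ and $X'$ vanish on $\partial D$, so $Z$ does too.

For small $r$, the functions $\eta_r$ of Lemma \ref{split} belong to $\mathcal E_G$. By \eqref{energy} and dominated convergence,
\[
\E\|Z1_D\|^2=\lim_{r\to0}\E\langle Z,\eta_rZ\rangle\le0 .
\]
So $X1_D$ has the same law under $\pi$ and under $\pi^G$. In other words,
\[
\E_\pi\big[F(X1_D)\,e^{\sum c_iX(z_i)}\big]=\E_\pi\big[F(X1_D)\big]\;\E_\pi\big[e^{\sum c_iX(z_i)}\big]
\]
for all bounded $F$ and all real $c_i$. By uniqueness of Laplace transforms, $X1_D$ is independent of the values outside $\overline D$. Since $X=0$ on $\partial D$, this proves (b).

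\medskip\noindent\textbf{Case II.} Let $\Psi$ be a polynomial and $\nu\ge2$. We show that (d) fails.

The integer $k=m-1\ge n/2+1$ exceeds $(n+1)/2$. Take a ball around a regular point, and let $\xi$ be given by Proposition \ref{free}. Suppose that the two phases are independent under $\mu$, and put $\xi_+=\E_\mu[\xi\mid X1_{D_+}]$. Then $u_{\xi_+}=u_\xi1_{D_+}$, and this function lies in $H^m$ by Lemma \ref{cov}. It is therefore of class $C^{k}$ on almost every line parallel to a coordinate axis.

On the other hand, a family of such lines of positive measure crosses $\Gamma$ transversally near the regular point. On each of them $u_{\xi_+}$ is zero on one side of the crossing. By \eqref{expansion}, it equals $c'y^k+o(y^k)$ with $c'\ne0$ on the other side. Such a function is not $C^k$, which is a contradiction.

\medskip\noindent\textbf{Case III.} Suppose that $\Psi$ is not a polynomial. We again show that (d) fails.

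The support of the inverse Fourier transform of $\Psi$ contains a point $b\ne0$. By ergodicity, almost surely $X(p)>0>X(p+b)$ for some $p\in\mathbb Z^n$. Up to a null set, the probability space is thus covered by countably many events
\[
A=\{X>0\text{ on }B,\ X<0\text{ on }B'\},
\]
where $B,B'$ are disjoint closed balls centered at $p$ and $p+b$. Each such event belongs to $\mathcal G$ up to a null set. Fix one of them.

By the choice of $b$, there are smooth functions $v,v'$, supported in $B,B'$ respectively, with $\langle v,v'\rangle\ne0$. Normalize them so that $v(a)=v'(a')=1$ at some points $a\in B$ and $a'\in B'$. Put
\[
R=X-X(a)v-X(a')v' .
\]
By the Cameron--Martin formula, the law of $(X(a),X(a'))$ given $R$ is Gaussian. Its precision matrix is the Gram matrix of $v$ and $v'$.

Given $R$, the event $A$ restricts this pair to an open rectangle, and on $A$ all signs of $X$ are determined by $R$. Hence, on $A$, the law of the pair given $R$ under $\mu$ is this Gaussian law restricted to an open rectangle. It is not a product law, because $\langle v,v'\rangle\ne0$.

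However, $(X(a),R1_{D_+})$ is a function of $X1_{D_+}$, and $(X(a'),R1_{D_-})$ is a function of $X1_{D_-}$. Independence of the phases would make $X(a)$ and $X(a')$ independent given $R$. This contradiction completes the proof of Theorem \ref{T1}.\qed

\section{Concluding Remarks}

For $n\ge2$, the GWM fields with independent nodal domains are the WM fields with $\nu=1$ in even dimensions, and with $\nu=1/2$ or $3/2$ in odd dimensions. Theorem \ref{T1} also applies to the Teubner--Strey spectrum for microemulsions \cite{TS}, where $n=3$ and $\Psi$ is a positive quartic polynomial. In these models, once a nodal domain and its sign are known exactly, no measurement outside it improves prediction inside it. For every other continuous GWM field, and in particular whenever $\alpha<1$, the two phases remain dependent.

The law of an excursion has been obtained only for almost every domain, as a limit of conditioned Gaussian laws. An intrinsic description of it remains to be found. We also do not know how fast the dependence between domains disappears when the signs are observed on finer and finer grids.

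\appendix
\section{Derivation of Lemma \ref{det}}

Put $N=\lfloor b\rfloor+1$ and $\theta=\min(b-1,\frac12)$. Choose an integer $I$ with $I\theta>b-1$, and set $M=N^I+1$.

\medskip\noindent 1. Take a Littlewood--Paley decomposition $v=\sum_{i\ge0}v_i$, with $\hat v_i$ supported in $\{|\omega|\le2^{i+1}\}$ and $\sum2^{i(2b+1)}\|v_i\|_2^2<\infty$. Define
\[
a_i(x)=2^{ib}\max_{0\le q\le N}2^{-iq}\sup\{|\nabla^qv_i(x',y)|:\ |x'-x|\le M2^{-i},\ y\in\R\}.
\]
The function $v_i$ equals its convolution with a fixed Schwartz function rescaled to width $2^{-i}$. The Cauchy--Schwarz inequality therefore gives
\[
a_i(x)^2\le C2^{2ib}\iint\frac{2^{in}\,|v_i(x',y)|^2}{(1+2^i|x-x'|)^{n}}\,dx'dy .
\]
Integrating over $x\in\R^{n-1}$ shows that $\sum\|a_i\|_2^2<\infty$. The functions $d_j=\sum_{i>j}2^{(j-i)b}a_i$ then satisfy $\sum\|d_j\|^2_2<\infty$ as well.

Write $r=2^{-j}$, $x_l=x+lre_1$ and $w=\sum_{i\le j}v_i$. For almost every $x$ we have $a_j(x)\to0$ and $d_j(x_l)\to0$ for $0\le l\le M$. For such $x$,
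\begin{equation}\label{A1}
\sup_y|(v-w)(x_l,y)|=o(r^b).
\end{equation}
On the set $\{|x'-x|\le Mr\}\times\R$ we have $|\nabla^qw|\le\sum_{i\le j}2^{i(q-b)}a_i(x)$. There, consequently,
\begin{equation}\label{A2}
\nabla w=O(1),\quad\nabla^qw=O(r^{1+\theta-q})\ \ (2\le q\le N),\quad\nabla^Nw=o(r^{b-N}).
\end{equation}
Moreover, $\partial_nw(x,\cdot)\to\partial_nv(x,\cdot)$ uniformly, and the limit has $\theta$-H\"older constant at most $C\sup_ia_i(x)$.

\medskip\noindent 2. Choose a bounded set $E'\subset E$ of positive measure on which $|h|$, $\sup_ia_i$ and $1/|\partial_nv(x,h(x))|$ are bounded. Then, for some $c>0$,
\begin{equation}\label{A3}
|v(x,y)|\ge c|y-h(x)|\qquad\text{if }x\in E'\text{ and }|y-h(x)|\le c .
\end{equation}
Translation is continuous in $L^1$. So every subsequence of scales has a further subsequence along which, for almost every $x\in E'$, eventually $x_l\in E'$ and $h(x_l)\to h(x)$. It suffices to prove $\Delta_r^Mh(x)=o(r^b)$ along such a subsequence, at points $x$ where \eqref{A1} and \eqref{A2} also hold.

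\medskip\noindent 3. Let $Q(\xi,\zeta)$ be the Taylor polynomial of degree $N-1$ at the origin of
\[
r^{-1}w(x+r\xi e_1,\ h(x)+r\zeta).
\]
For $|\xi|\le M$ and bounded $\zeta$, the remainder is $o(r^{b-1})$. By \eqref{A1} and \eqref{A2},
\[
Q=c_1\xi+c_2\zeta+Q_1,
\]
where $c_1$ is bounded, $c_2\to\partial_nv(x,h(x))\ne0$, and all coefficients of $Q_1$ are $O(r^\theta)$.

For small $r$ and $|\xi|\le M$, the map $\zeta\mapsto\zeta-Q(\xi,\zeta)/c_2$ sends a fixed large interval around $0$ into itself, with Lipschitz constant $O(r^\theta)$. Iterate it $I$ times, starting from $0$. The result is a polynomial $p(\xi)$ of degree at most $N^I<M$. On $|\xi|\le M$ it is bounded uniformly in $r$, and
\[
Q(\xi,p(\xi))=O(r^{I\theta})=o(r^{b-1}).
\]
Put $y_l=h(x)+rp(l)$. By \eqref{A1}, $v(x_l,y_l)=o(r^b)$. Since $y_l-h(x_l)\to0$, the bound \eqref{A3} gives $h(x_l)=y_l+o(r^b)$. The $M$-th difference of the $y_l$ is zero, so $\Delta_r^Mh(x)=o(r^b)$.\qed

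\begin{thebibliography}{99}
\bibitem{Lan} C. Lantu\'ejoul, \emph{Geostatistical Simulation: Models and Algorithms}, Springer, 2002.
\bibitem{Wh} P. Whittle, On stationary processes in the plane, \emph{Biometrika} 41 (1954), 434--449.
\bibitem{IM} K. It\^o and H. P. McKean, \emph{Diffusion Processes and Their Sample Paths}, Springer, 1965.
\bibitem{SS} O. Schramm and S. Sheffield, A contour line of the continuum Gaussian free field, \emph{Probab. Theory Related Fields} 157 (2013), 47--80.
\bibitem{ALS} J. Aru, T. Lupu and A. Sep\'ulveda, Excursion decomposition of the 2D continuum Gaussian free field, arXiv:2304.03150.
\bibitem{Lu} T. Lupu, From loop clusters and random interlacements to the free field, \emph{Ann. Probab.} 44 (2016), 2117--2146.
\bibitem{Pi} L. D. Pitt, A Markov property for Gaussian processes with a multidimensional parameter, \emph{Arch. Rational Mech. Anal.} 43 (1971), 367--391.
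\bibitem{Ro} Yu. A. Rozanov, \emph{Markov Random Fields}, Springer, 1982.
\bibitem{DW} R. C. Dalang and J. B. Walsh, The sharp Markov property of the Brownian sheet and related processes, \emph{Acta Math.} 168 (1992), 153--218.
\bibitem{PR} L. D. Pitt and R. S. Robeva, On the sharp Markov property for Gaussian random fields and spectral synthesis in spaces of Bessel potentials, \emph{Ann. Probab.} 31 (2003), 1338--1376.
\bibitem{LT} S. C. Lim and L. P. Teo, Generalized Whittle--Mat\'ern random field as a model of correlated fluctuations, \emph{J. Phys. A} 42 (2009), 105202; arXiv:0901.3581.
\bibitem{GP} S. Ghosh and Y. Peres, Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues, \emph{Duke Math. J.} 166 (2017), 1789--1858.
\bibitem{GM} M. Gromov and V. D. Milman, Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces, \emph{Compositio Math.} 62 (1987), 263--282.
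\bibitem{FS} T. Funaki and H. Spohn, Motion by mean curvature from the Ginzburg--Landau $\nabla\phi$ interface model, \emph{Comm. Math. Phys.} 185 (1997), 1--36.
\bibitem{Bo} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{TS} M. Teubner and R. Strey, Origin of the scattering peak in microemulsions, \emph{J. Chem. Phys.} 87 (1987), 3195--3200.
\end{thebibliography}

\end{document}
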